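# A first-moment proof of the central limit theorem for Sobol index estimators in a linear functional model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fort, Klein, Lagnoux and Laurent estimate the Sobol indices of a functional linear model, with known input covariances, by truncated $U$-statistics. They prove asymptotic normality under fourth moment conditions and polynomial decay of the eigenvalues, for a truncation level slightly below $\sqrt n$. We give a short proof of their theorem under the same assumptions. It uses the unbiasedness of the sample variance and the triangle inequality in $\mathbb L^1$, one coordinate at a time, and never computes the variance of a $U$-statistic. The same bound shows that the decay assumption can be dropped if the truncation level is chosen by thresholding the eigenvalues at $n^{-1/2}$.

**Keywords** Sobol indices, functional linear regression, quadratic functionals, Karhunen-Loève expansion, asymptotic linearity.

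## Introduction

When the inputs of a model are independent random variables, the Sobol index of an input is the proportion of the variance of the output that this input explains on its own. Fort, Klein, Lagnoux and Laurent [3] studied these indices for inputs that belong to a Hilbert space and act linearly on the output. The numerator of an index is then a sum of squares $\sum_l\theta_l^2$, where each $\theta_l$ is the mean of an observable variable. They estimate the first $m$ squares without bias, in the spirit of Laurent [6]. Their main result, Theorem 2 of [3], is a central limit theorem at rate $\sqrt n$ for this estimator. Their limit theorems for the indices are derived from its proof.

That proof starts from Hoeffding's decomposition [5]. It expands the second moment of the degenerate part over quadruples of observations and pairs of coordinates, sorts the terms according to coincidences of indices, and bounds those that survive. Two more steps treat the bias and replace the truncated linear part by a fixed one. The same expansion is used for functional outputs by Gamboa, Janon, Klein and Lagnoux [4]. Robins, Li, Tchetgen Tchetgen and van der Vaart [9] analyse general quadratic estimators, also through the variance of the Hoeffding decomposition. These are the closest arguments that we know of.

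We show that first moments of the remainder are enough. The usual unbiased estimator of a squared mean is the squared sample mean minus $1/n$ times the sample variance. Its distance to its linear approximation is therefore the difference of two nonnegative variables, each with expectation $O(1/n)$. The $m$ retained coordinates thus cost $O(m/n)$, which is $o(n^{-1/2})$ for the values of $m$ used in [3]. The discarded coordinates can also be added up one by one, because $\sum_l|\theta_l|<\infty$. The dependence between coordinates plays no role, and the theorem reduces to one inequality with three terms.

The identity that we start from is classical. In high-dimensional testing, it links the statistic of Bai and Saranadasa [1] to the $U$-statistic form used by Chen and Qin [2]. Bounding a squared estimation error by its expectation is also a standard device. Our contribution is to observe that these two facts, applied term by term, give the whole theorem of [3].

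Section 1 fixes the notation. Section 2 proves the main theorem, which concerns one input, and deduces the asymptotic normality of the estimated index. It also proves efficiency in the unrestricted model for a fixed extension of the index, and explains why this qualification is needed. Section 3 treats several independent inputs. Statements of [3] are numbered as in its HAL version, and none of them is used in our proofs.

## 1 Setting and notations

Let $\mathbb H$ be a separable Hilbert space. We observe $n\ge2$ independent copies of $(X^1,\dots,X^p,Y)$, where

$$Y=\mu+\sum_{k=1}^p\langle\beta^k,X^k\rangle+\varepsilon. \tag{1}$$

Here $\mu\in\mathbb R$ and $\beta^1,\dots,\beta^p\in\mathbb H$ are unknown. The inputs $X^k\in\mathbb H$ and the noise $\varepsilon\in\mathbb R$ are mutually independent, centered and square integrable. The covariance operators of the inputs are known. The parameters of interest are

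$$V^k=\operatorname{Var}\big(\mathbb E(Y\mid X^k)\big)\qquad\text{and, when }\operatorname{Var}(Y)>0,\qquad S^k=\frac{V^k}{\operatorname{Var}(Y)}.$$

If $W$ is a function of one observation, $W_i$ denotes its value on the $i$-th observation, and $\overline W=\frac1n\sum_{i=1}^nW_i$.

## 2 Simple functional linear regression model

In this section $p=1$, and we write

$$Y=\mu+G+\varepsilon,\qquad G=\langle\beta,X\rangle,\qquad V^X=\mathbb E(G^2),\qquad S^X=\frac{V^X}{\operatorname{Var}(Y)}. \tag{2}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of the covariance operator of $X$, with orthonormal eigenvectors $\varphi_l$. Set

$$\xi_l=\frac{\langle X,\varphi_l\rangle}{\sqrt{\lambda_l}},\qquad\gamma_l=\langle\beta,\varphi_l\rangle,\qquad\theta_l=\sqrt{\lambda_l}\,\gamma_l .$$

If the operator has finite rank, all these sequences are completed with zeros. The nonzero $\xi_l$ are centered and orthonormal in $\mathbb L^2$, and $\sum_l\lambda_l=\mathbb E\|X\|^2$. The Karhunen-Loève expansion $X=\sum_l\sqrt{\lambda_l}\,\xi_l\varphi_l$ gives $G=\sum_l\theta_l\xi_l$, almost surely and in $\mathbb L^2$. Hence

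$$\mathbb E(Y\xi_l)=\theta_l,\qquad V^X=\mathbb E(YG)=\sum_l\theta_l^2,\qquad\sum_l|\theta_l|\le\|\beta\|\Big(\sum_l\lambda_l\Big)^{1/2}<\infty, \tag{3}$$

the inequality being that of Cauchy-Schwarz. With $Z_{i,l}=Y_i\xi_{i,l}$, the estimator of [3] is

$$\widehat V_m^X=\sum_{l=1}^m\frac1{n(n-1)}\sum_{1\le i\ne j\le n}Z_{i,l}Z_{j,l}. \tag{4}$$

### 2.1 Central limit theorem

Let $\overline Z_l$ and $s_l^2=\frac1{n-1}\sum_i(Z_{i,l}-\overline Z_l)^2$ be the sample mean and the sample variance of $Z_{1,l},\dots,Z_{n,l}$. Put $\Delta_l=\overline Z_l-\theta_l$.

**Proposition 1.** *Almost surely,*

$$\widehat V_m^X-V^X=2\big(\overline{YG}-V^X\big)+R, \tag{5}$$

*where*

$$R=\sum_{l\le m}\Big(\Delta_l^2-\frac{s_l^2}{n}\Big)-\sum_{l>m}\big(\theta_l^2+2\theta_l\Delta_l\big).$$

*Proof.* We have $\sum_{i\ne j}Z_{i,l}Z_{j,l}=n^2\overline Z_l^{\,2}-\sum_iZ_{i,l}^2=n(n-1)\overline Z_l^{\,2}-(n-1)s_l^2$. Therefore

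$$\widehat V_m^X=\sum_{l\le m}\Big((\theta_l+\Delta_l)^2-\frac{s_l^2}n\Big).$$

Subtract $V^X+2(\overline{YG}-V^X)$, which equals $\sum_{l\ge1}(\theta_l^2+2\theta_l\Delta_l)$ because $\overline{YG}=\sum_l\theta_l\overline Z_l$. ∎

The following statement is Theorem 2 of [3], with an additional conclusion on $R$.

**Theorem 2.** *In Model (2), assume that*

* *(i) $\mathbb E\|X\|^4<\infty$, $\mathbb E(\varepsilon^4)<\infty$ and $\sup_l\mathbb E(\xi_l^4)<\infty$;*
* *(ii) $\lambda_l\le Cl^{-\delta}$ for all $l\geq 1$, for some $C>0$ and $\delta>1$;*
* *(iii) $m=\lfloor\sqrt n\,h(n)\rfloor$, where $h(n)\to0$ and $n^\alpha h(n)\to\infty$ for every $\alpha>0$.*

*Then $\sqrt n\,\mathbb E|R|\to0$, and*

$$\sqrt n\big(\widehat V_m^X-V^X\big)\xrightarrow[n\to\infty]{\mathcal L}\mathcal N\big(0,\,4\operatorname{Var}(Y\langle X,\beta\rangle)\big). \tag{6}$$

*Proof.* By (i) and the Cauchy-Schwarz inequality, $K^2:=\sup_l\mathbb E(Y^2\xi_l^2)$ is finite. Since the sample variance is unbiased,

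$$\mathbb E(\Delta_l^2)=\frac{\mathbb E(s_l^2)}n=\frac{\operatorname{Var}(Y\xi_l)}n\le\frac{K^2}n,\qquad\text{so that}\qquad\mathbb E|\Delta_l|\le\frac K{\sqrt n}.$$

Apply the triangle inequality to the terms of $R$, and use $\theta_l^2\le\lambda_{m+1}\gamma_l^2$ for $l>m$:

$$\sqrt n\,\mathbb E|R|\;\le\;2K^2\frac m{\sqrt n}\;+\;\sqrt n\,\lambda_{m+1}\sum_{l>m}\gamma_l^2\;+\;2K\sum_{l>m}|\theta_l|. \tag{7}$$

The first term tends to $0$ because $m/\sqrt n\le h(n)$. The second does because $\sum_l\gamma_l^2\le\|\beta\|^2$ and

$$\sqrt n\,\lambda_{m+1}\le C\big(n^{(\delta-1)/(2\delta)}h(n)\big)^{-\delta}\to0.$$

The third is the tail of a convergent series, and $m\to\infty$.

Finally, $YG$ has mean $V^X$ and $\|YG\|_{\mathbb L^2}\le K\sum_l|\theta_l|<\infty$. So (6) follows from (5), the classical central limit theorem and Slutsky's lemma. ∎

**Comments:**

1. Algebraically, the first sum in $R$ is the degenerate part of Hoeffding's decomposition. The proof uses neither its degeneracy nor its variance, and not even the fact that it is centered. This economy is possible because $m=o(\sqrt n)$. For larger $m$, a second moment analysis such as that of [9] is the appropriate tool.

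2. Assumption (i) is used only through $K<\infty$, and can be replaced by this condition.

3. Assumption (ii) can be dropped if (iii) is replaced by the choice
$$m=\#\{l:\lambda_l>n^{-1/2}\}.$$
Indeed, $m/\sqrt n\le\sum_l\min(\lambda_l,n^{-1/2})\to0$ by dominated convergence, and $\sqrt n\,\lambda_{m+1}\le1$. Both tails in (7) tend to $0$, since every positive eigenvalue is eventually retained. With this choice, (6) holds for every square integrable $X$ and every $\beta$ such that $K<\infty$.

We now turn to the index itself. Let $\widehat V=\frac1{n-1}\sum_i(Y_i-\overline Y)^2$. The ratio $\widehat V_m^X/\widehat V$ may be given any value when $\widehat V=0$.

**Theorem 3.** *Suppose that the assumptions of Theorem 2 hold and that $\operatorname{Var}(Y)>0$. Let $U=2YG-S^X(Y-\mu)^2$. Then*

$$\frac{\widehat V_m^X}{\widehat V}-S^X=\frac{\overline U-\mathbb E(U)}{\operatorname{Var}(Y)}+o_{\mathbb P}(n^{-1/2}). \tag{8}$$

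*In particular, $\sqrt n\big(\widehat V_m^X/\widehat V-S^X\big)$ converges in law to $\mathcal N\big(0,\operatorname{Var}(U)/\operatorname{Var}(Y)^2\big)$.*

*Proof.* We have

$$\widehat V=\frac n{n-1}\Big(\overline{(Y-\mu)^2}-(\overline Y-\mu)^2\Big)=\overline{(Y-\mu)^2}+O_{\mathbb P}(1/n).$$

Together with (5) and Theorem 2, this gives

$$\widehat V_m^X-S^X\widehat V=\overline U-V^X+o_{\mathbb P}(n^{-1/2}).$$

Moreover $\mathbb E(U)=2V^X-V^X=V^X$, and $U$ is square integrable by (i). Divide by $\widehat V$, which tends in probability to $\operatorname{Var}(Y)$. ∎

### 2.2 Asymptotic efficiency

Proposition 2.1 of [3] asserts that the estimator is efficient. Its proof rests on the efficiency of the empirical distribution, which is a property of the unrestricted model. We state the result in that setting.

Regard the $\xi_l$ as fixed functions on $\mathbb H$. Let $\mathcal P$ be the set of all laws $Q$ of $(X,Y)$ for which

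$$\psi(Q)=\frac{\sum_l\big(\mathbb E_Q(Y\xi_l)\big)^2}{\operatorname{Var}_Q(Y)}$$

is well defined and finite, with $0<\operatorname{Var}_Q(Y)<\infty$. By (3), $\psi$ coincides with $S^X$ on the laws of Model (2) that have the given covariance operator. At such a law $P$, we use the standard paths $dP_t=(1+ta)\,dP$, where $a$ is bounded and $P$-centered. Their scores $a$ form a linear tangent set, which is dense among the centered elements of $\mathbb L^2(P)$.

We need the following criterion [10, Lemma 25.23]. Suppose that $\tilde\psi$ lies in the closure of the tangent set and that $\frac d{dt}\psi(P_t)\big|_{t=0}=\mathbb E(a\tilde\psi)$ for every such path. Then an estimator $T_n$ is asymptotically efficient at $P$ if and only if

$$T_n=\psi(P)+\frac1n\sum_{i=1}^n\tilde\psi(X_i,Y_i)+o_{\mathbb P}(n^{-1/2}).$$

**Proposition 4.** *Under the assumptions of Theorem 3, $\widehat V_m^X/\widehat V$ is asymptotically efficient at $P$ for estimating $\psi$ in $\mathcal P$, relative to this tangent set.*

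*Proof.* Let $b_l=\mathbb E(aY\xi_l)$. By Bessel's inequality, $\sum_lb_l^2\le\mathbb E(a^2Y^2)<\infty$. Thus, for small $t$, we have $P_t\in\mathcal P$ and

$$\psi(P_t)=\frac{\sum_l(\theta_l+tb_l)^2}{\operatorname{Var}(Y)+t\,\mathbb E\big(a(Y-\mu)^2\big)-t^2\big(\mathbb E(aY)\big)^2}.$$

Since $\sum_l\theta_lb_l=\mathbb E(aYG)$, the derivative at $0$ is $\mathbb E(aU)/\operatorname{Var}(Y)$. So we may take $\tilde\psi=(U-\mathbb E(U))/\operatorname{Var}(Y)$, and (8) is the required expansion. ∎

**Remark 2.1.** Efficiency can fail if the competing estimators are allowed to exploit Model (2). Take $\mathbb H=\mathbb R$, $X\sim\mathcal N(0,1)$, Gaussian noise, $\mu=0$, $\operatorname{Var}(Y)=1$ and $S=S^X\in(0,1)$. Then

$$\operatorname{Var}(YG)=S+S^2,\qquad\operatorname{Var}(Y^2)=2,\qquad\operatorname{Cov}(YG,Y^2)=2S,$$

so that $\operatorname{Var}(U)=4S-2S^2$. The squared sample correlation of $X$ and $Y$ is a regular estimator of $S$ in the Gaussian linear model. The sample correlation has asymptotic variance $(1-S)^2$, so its square has asymptotic variance $4S(1-S)^2$. This is smaller than $\operatorname{Var}(U)$ by $6S^2-4S^3>0$. That knowledge of the design allows one to improve on such $U$-statistics is known in high-dimensional regression; see [8]. For efficient influence functions of Sobol indices in general regression models, see [7].

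## 3 Multiple functional linear regression model

We return to Model (1). Let $G^k=\langle\beta^k,X^k\rangle$, and let $\widehat V_m^k$ be the estimator (4) built from the Karhunen-Loève expansion of $X^k$.

**Theorem 5.** *Assume that each $X^k$ satisfies (i) and (ii) of Theorem 2, with constants that may depend on $k$, that $\mathbb E(\varepsilon^4)<\infty$, and that $m$ satisfies (iii). Then*

$$\sqrt n\big(\widehat V_m^k-V^k\big)_{1\le k\le p}\xrightarrow[n\to\infty]{\mathcal L}\mathcal N_p\Big(0,\;4\big(\operatorname{Cov}(YG^k,YG^l)\big)_{k,l}\Big).$$

*If moreover $\operatorname{Var}(Y)>0$, then, with $U^k=2YG^k-S^k(Y-\mu)^2$,*

$$\sqrt n\Big(\frac{\widehat V_m^k}{\widehat V}-S^k\Big)_{1\le k\le p}\xrightarrow[n\to\infty]{\mathcal L}\mathcal N_p\bigg(0,\;\Big(\frac{\operatorname{Cov}(U^k,U^l)}{\operatorname{Var}(Y)^2}\Big)_{k,l}\bigg).$$

*Proof.* For each $k$, the pair $(X^k,Y)$ follows Model (2) with noise $\varepsilon+\sum_{j\ne k}G^j$. This noise is centered, independent of $X^k$, and has a finite fourth moment. So (5) holds with a remainder $o_{\mathbb P}(n^{-1/2})$ for each $k$, and so does (8) when $\operatorname{Var}(Y)>0$. The central limit theorem in $\mathbb R^p$ gives both limits. ∎

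**Remark 3.1.** The first limit is Theorem 4 of [3]. The second corresponds to Proposition 3.1 there, which is printed with $2(Y-\mu)G^k$ in place of $2YG^k$. The two formulas agree when $\mu=0$. For $\mu\ne0$, the correct one is that given above, and for $p=1$ it agrees with Theorem 3 of [3]. For instance, adding an intercept $\mu$ to the example of Remark 2.1 increases the asymptotic variance by $4\mu^2S$.

## 4 Conclusion

The central limit theorem of [3] follows from the identity (5) and the first moment bound (7). The three terms of this bound show what is needed. The variables $Y\xi_l$ should have bounded second moments, fewer than order $\sqrt n$ coordinates should be retained, and the discarded eigenvalues should be $O(n^{-1/2})$. The last two requirements can always be met together, because a covariance operator has finite trace.
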